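# Robustness Verification of Graph Neural Networks: A Dichotomy for Max Aggregation, and None for Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifying a graph neural network (GNN) against structural attacks means showing that no admissible insertion or deletion of edges changes its prediction. This problem is known to be hard for some networks, yet verifiers that exploit the structure of the network outperform general-purpose solvers. We ask which networks can be verified efficiently, and show that the form of the answer depends on the aggregation function. For every GNN with max aggregation, verification is in polynomial time if the prediction is determined by two hops, and is coNP-complete otherwise. Which case holds is decidable from the weights. For every GNN with mean aggregation, the same condition on the margin separates an approximation scheme for the worst-case margin from NP-hardness of approximation. For sum aggregation there is no dichotomy under the Exponential Time Hypothesis: we give a fixed ReLU network that can be verified in time $n^{O(\log^2 n)}$, but not in time $n^{o(\log n)}$.

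## 1 Introduction

The prediction of a graph neural network (GNN) at a vertex depends on the surrounding edges, and an adversary may be able to alter some of them. *Structural robustness verification* asks whether the prediction survives every such alteration. In the standard model the adversary is given a set of fragile edges, a global budget, and a local budget at each vertex [4, 8, 13, 14].

Most exact verifiers translate this question into mixed integer programming [8, 13]. Lu, Tan and Benedikt [14] obtained a much faster verifier by searching over edges under the guidance of a *partial oracle*, a polynomial-time test that may answer "unknown". They attribute the gain to structure in the network that a general solver does not see. They also prove coNP-completeness for one specially built network with sum aggregation, for one with mean aggregation, and for max aggregation when the network is part of the input.

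These hardness results say nothing about the particular network that a user has to verify. A network is trained once and then applied to many graphs, so we fix the network and ask for the complexity of *its* robustness problem. When does it have enough structure for a polynomial-time oracle that never answers "unknown"? And if it does not, is its verification as hard as general constraint solving?

Call a function of a vertex *2-local* if it is determined by the tree of walks of length at most two into that vertex. This is a condition on the function computed, and not on the number of layers. We prove one theorem for each of the three aggregation functions in [14].

- **Max (Theorem 1).** For every network, robustness is in polynomial time if the prediction is 2-local, and is coNP-complete otherwise. The criterion is decidable. So unless P = NP, any dependence on a third hop defeats every polynomial-time oracle and branching rule.
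- **Mean (Theorem 2).** For every network, if the margin is 2-local then the worst-case margin can be computed to additive error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. Otherwise this is NP-hard for some fixed $\varepsilon>0$.
- **Sum (Theorem 3).** There is a fixed network with two classes whose robustness problem is solvable in quasi-polynomial time. Under the Exponential Time Hypothesis (ETH) it is neither in P nor coNP-hard.

The first two theorems make no assumption on the weights: the hardness gadgets are extracted from a single graph on which the third hop matters. The third shows that, under ETH, no criterion at all divides sum networks into polynomial and coNP-complete ones. It rests on an algorithm for finding a cheap closed set of a digraph outside the zero set of a sparse polynomial.

Section 2 gives the definitions. Sections 3, 4 and 5 treat max, mean and sum aggregation. Section 6 discusses further related work, and Section 7 lists what remains open. The lemmas are proved in the appendix.

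## 2 Preliminaries

We use the model of [14], with rational features and weights.

**Definition 1 (Featured graphs).** A *graph* is a triple $G=(V,E,X)$ with $V$ finite, $E\subseteq V\times V$ and $X:V\to\mathbb Q^{d_0}$. The *neighbors* of $v$ are $N_G(v)=\{u:(u,v)\in E\}$.

A *tree* is a rooted graph with all edges directed towards the root. We identify isomorphic trees. For a feature $x$ and a list $R$ of trees, $x\langle R\rangle$ is the tree whose root has feature $x$ and has the members of $R$ as its immediate subtrees. We write $T|_r$ for $T$ with all vertices of depth greater than $r$ removed. The *unravellings* of $G$ at $v$ are
$$U_0(G,v)=X(v)\langle\,\rangle,\qquad U_{r+1}(G,v)=X(v)\langle U_r(G,u):u\in N_G(v)\rangle .$$

### Graph Neural Networks

**Definition 2 (Graph neural network).** An $L$-layer GNN $\mathcal A$ has an aggregation function $\mathrm{aggr}\in\{\mathrm{sum},\max,\mathrm{mean}\}$ and rational parameters $C^\ell,A^\ell,b^\ell$. It computes $\xi^0_G(v)=X(v)$ and
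$$\xi^\ell_G(v)=\mathrm{ReLU}\Big(C^\ell\xi^{\ell-1}_G(v)+A^\ell\operatorname*{aggr}_{u\in N_G(v)}\xi^{\ell-1}_G(u)+b^\ell\Big).$$
Aggregation is entrywise and gives $0$ on the empty multiset. The *prediction* at $v$ is the least index of a largest entry of $\xi^L_G(v)$. The *margin* of class $c$ is $\xi^L_G(v)[c]-\max_{c'\ne c}\xi^L_G(v)[c']$.

The *state* of $v$ is the vector $\sigma(G,v)=(\xi^0_G(v),\dots,\xi^L_G(v))\in\mathbb Q^D$. For a tree $T$, the state $\sigma(T)$ and the prediction are those of the root. By the definition there is a continuous piecewise affine map $\Phi$, with rational coefficients and depending only on $\mathcal A$, such that
$$\sigma(G,v)=\Phi\Big(X(v),\ \operatorname*{aggr}_{u\in N_G(v)}\sigma(G,u)\Big).\tag{1}$$
Induction on the layers gives $\sigma(G,v)=\sigma(U_r(G,v))$ for $r\ge L$.

**Definition 3 (2-locality).** A function $f$ of the state, such as the prediction or a margin, is *2-local* if $f(G,v)=f(U_2(G,v))$ for all $G$ and $v$.

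By unravelling, $f$ fails to be 2-local exactly when $f(T)\ne f(T|_2)$ for some tree $T$ of depth at most $\max(L,2)$.

### Adversarial Robustness

**Definition 4 (Robustness problem).** To *convert* a pair $(u,w)$ is to delete it if it is an edge, and to insert it otherwise. Given a set $F\subseteq V\times V$ of *fragile* pairs and budgets $\Delta,\delta\in\mathbb N$, the space $\mathcal Q=\mathcal Q(G,F,\Delta,\delta)$ consists of the graphs obtained from $G$ by converting at most $\Delta$ pairs of $F$, of which at most $\delta$ enter any one vertex.

For a fixed GNN $\mathcal A$, the problem $\mathrm{Rob}(\mathcal A)$ takes $G,v,F,\Delta,\delta$ as input. It asks whether all graphs in $\mathcal Q$ give $v$ the same prediction as $G$ does. A graph in $\mathcal Q$ with a different prediction is an *attack*.

We may assume $\delta\le\Delta\le|V|^2$. Taking $\delta=\Delta$ removes the local budget. The problem is in coNP, since one can guess an attack and evaluate the network.

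The reductions in Sections 3 and 4 use the following device as a Boolean variable.

**Definition 5 (Switch).** A *switch* is a pair $(z_0,z_1)$ of trees, one of which is obtained from the other by removing a non-root leaf. A *copy* of the switch is a copy of the larger tree in which the edge leaving that leaf is fragile. The copy is in *position* $i$ when the part connected to its root is $z_i$. Changing the position costs one conversion.

Our algorithms share a dynamic program for two hops.

**Lemma 1.** *Let $M_1,M_2$ be commutative monoids, and let $\alpha:V\to M_1$ and $\beta:V\times M_1\to M_2$. Suppose that the sums $\sum_{z\in N}\alpha(z)$, for $N\subseteq V$, take at most $K$ values. Suppose that the sums $\sum_{u\in N}\beta(u,a_u)$, with each $a_u$ among those values, also take at most $K$ values. Then the set*
$$\Big\{\sum_{u\in N_{G'}(v)}\beta\Big(u,\sum_{z\in N_{G'}(u)}\alpha(z)\Big)\ :\ G'\in\mathcal Q\Big\}$$
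*can be computed with $\mathrm{poly}(|V|,K)$ additions, equality tests and evaluations of $\alpha,\beta$.*

## 3 A dichotomy for max aggregation

**Theorem 1.** *Let $\mathcal A$ be any GNN with max aggregation. If its prediction is 2-local, then $\mathrm{Rob}(\mathcal A)$ is in P. Otherwise $\mathrm{Rob}(\mathcal A)$ is coNP-complete, even for features from a fixed finite set. Given $\mathcal A$, one can decide which case holds.*

### The tractable case

Suppose the prediction is 2-local. Apply Lemma 1 with both monoids equal to $\mathbb Q^D\cup\{\bot\}$ under entrywise maximum, where $\bot$ is a neutral element that $\Phi$ reads as $0$. Put $\alpha(z)=\Phi(X(z),0)$ and $\beta(u,a)=\Phi(X(u),a)$.

The subsets of a set of $k$ vectors have at most $k^D+1$ different maxima. Since $D$ is fixed, $K$ is polynomial in $|V|$. Applying $\Phi(X(v),\cdot)$ to the resulting set lists the states of all trees $U_2(G',v)$ with $G'\in\mathcal Q$. By 2-locality these give all possible predictions.

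### Extracting a gadget

For the hard case we know only that some tree is classified differently from its truncation. An arbitrary network may have unintended attacks on any graph built from that tree. We exclude them by using the fact that the state of a vertex depends only on its feature and the *set* of states of its neighbors. We surround the gadget with a maximal set of non-fragile neighbors, so that each further neighbor either has no effect or has a known effect.

**Lemma 2.** *Suppose that $\mathcal A$ uses max aggregation and its prediction is not 2-local. Then there are a class $c$, features $x,y$, lists of trees $S,R$, and a switch $(z_0,z_1)$ with the following properties, where $u_0=y\langle R\rangle$ and $u_1=y\langle R,z_1\rangle$.*

1. *The tree $z_0$ occurs in $R$.*
2. *The prediction on $x\langle S\rangle$ is not $c$.*
3. *For some $i\in\{0,1\}$, the tree $u_i$ occurs in $S$ and the prediction on $x\langle S,u_{1-i}\rangle$ is $c$.*

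We call $u_i$ *good* and $u_{1-i}$ *bad*.

### The reductions

Let $H$ be an undirected graph with $m\ge1$ edges, and let $M\ge1$. We build a graph $G$ as follows.

- For each vertex of $H$, take $M$ copies of the switch.
- For each edge $e$ of $H$, take a vertex $u_e$ with feature $y$. Its neighbors are the roots of fresh copies of the trees in $R$, and the roots of the $2M$ switches belonging to the ends of $e$.
- The target $v$ has feature $x$. Its neighbors are the roots of fresh copies of the trees in $S$, and all the vertices $u_e$.

By (1) and property 1, the vertex $u_e$ has state $\sigma(u_0)$ if all its switches are in position $0$, and state $\sigma(u_1)$ otherwise. By properties 2 and 3, the prediction at $v$ is $c$ exactly when some bad $u_e$ is a neighbor of $v$. This remains true if some edges $(u_e,v)$ are deleted.

*Case 1: $u_1$ is good.* We reduce from Vertex Cover with bound $k$. Take $M=1$ and start all switches in position $0$. Only the switches are fragile, and $\Delta=\delta=k$. The prediction on $G$ is $c$. It changes exactly when the vertices whose switches were moved cover every edge of $H$.

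*Case 2: $u_0$ is good.* We reduce from Clique with bound $k\ge3$. By adding isolated edges we may assume $m>\binom k2$. Take $M=m+1$ and start all switches in position $1$. The switches and the edges $(u_e,v)$ are fragile, and
$$\delta=m-\tbinom k2,\qquad \Delta=\delta+kM.$$
The prediction on $G$ is again $c$.

Given a $k$-clique, move the $kM$ switches of its vertices and delete $(u_e,v)$ for each edge $e$ outside the clique. This is an attack.

Conversely, given an attack, let $B$ be the set of vertices of $H$ all of whose switches were moved. Since $\delta<M$, we have $|B|\le k$. By the local budget at $v$, at least $\binom k2$ vertices $u_e$ remain neighbors of $v$. All of them are good, so the corresponding edges lie inside $B$. Hence $B$ is a $k$-clique.

In both cases $\mathrm{Rob}(\mathcal A)$ is coNP-hard, and all features come from the fixed trees of Lemma 2.

### Deciding the criterion

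The next lemma completes the proof of Theorem 1.

**Lemma 3.** *It is decidable whether the prediction of a given GNN with max aggregation is 2-local.*

The hardness proof uses no property of ReLU. It applies to any activation or combination function, provided that aggregation ignores multiplicities. The dichotomy also holds when features are restricted to a given set, such as Boolean vectors, with 2-locality understood over that set.

The local budget in Case 2 cannot be dropped. Consider the classifier that detects a path of length three into $v$ whose four features lie in four prescribed disjoint open intervals. It is not 2-local. Without local budgets, destroying all such paths is a minimum cut problem, and creating one is a search over triples of vertices.

## 4 A dichotomy for margins under mean aggregation

Verifiers work by bounding the margin over the perturbation space. For mean aggregation we determine when this bound can be made arbitrarily tight. In this section all features lie in $[0,1]^{d_0}$, and 2-locality refers to graphs with such features. The *worst-case margin* of class $c$ is the least margin of $c$ at $v$ over all graphs in $\mathcal Q$.

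**Theorem 2.** *Let $\mathcal A$ be any GNN with mean aggregation, and let $c$ be a class. If the margin of $c$ is 2-local, then the worst-case margin can be computed to additive error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. Otherwise there is an $\varepsilon>0$ for which this task is NP-hard, even with $\delta=1$.*

Let $g$ be the negative of the margin, so that the task is to maximize $g$. The proof uses only that $g$ is a continuous piecewise affine function of the state. It therefore applies also to the upper or lower bound on any single neuron.

### The approximation scheme

Suppose $g$ is 2-local. Let $[\cdot]_\eta$ denote entrywise rounding to multiples of $\eta$. Apply Lemma 1 with vector addition and
$$\alpha(z)=\big(1,[\Phi(X(z),0)]_\eta\big),\qquad \beta(u,(k,s))=\big(1,[\Phi(X(u),s/k)]_\eta\big),$$
where $0/0$ is read as $0$. Features are bounded, so these vectors are bounded, and $K=(|V|/\eta)^{O(D)}$.

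For each resulting pair $(k,s)$ evaluate $g(\Phi(X(v),s/k))$, and return the largest value. Since $\Phi$ and $g$ are Lipschitz, the value belonging to $G'$ is within $O(\eta)$ of $g(U_2(G',v))=g(G',v)$. It suffices to take $\eta$ proportional to $\varepsilon$.

### Extracting a gadget

Here we add non-fragile neighbors in order to confine each mean to a region on which the network is affine. Let $\mathcal K$ be the convex hull of the states of all trees. Open sets are taken relative to the affine hull of $\mathcal K$. The *mean* of a nonempty list of trees is the mean of their states. These means are dense in $\mathcal K$.

**Lemma 4.** *Let $\Psi:\mathbb R^D\to\mathbb R$ be continuous and piecewise affine. Suppose it takes different values at the means of two lists $T_1,\dots,T_q$ and $T'_1,\dots,T'_q$. Then there are a linear function $\mu$, a nonempty convex open set $O\subseteq\mathcal K$ on which $\Psi-\mu$ is constant, and an index $i$ with $\mu\sigma(T_i)\ne\mu\sigma(T'_i)$.*

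Suppose $g(T)\ne g(T|_2)$, where $T=x\langle T_1,\dots,T_q\rangle$. Apply Lemma 4 to $g(\Phi(x,\cdot))$ and the lists $(T_i)$ and $(T_i|_1)$. This gives a linear function $\lambda$, an open set $O_1$, and a tree $u$ with $\lambda\sigma(u)\ne\lambda\sigma(u|_1)$.

Let $y$ be the root feature of $u$. Apply the lemma again, to $\lambda\Phi(y,\cdot)$ and the immediate subtrees of $u$ and of $u|_1$. This gives $\mu$, $O_2$, and a tree $z$ with $\mu\sigma(z)\ne\mu\sigma(z|_0)$. Removing the leaves of $z$ one at a time, we find a switch $(z_0,z_1)$ with $\mu\sigma(z_0)<\mu\sigma(z_1)$.

As $\mu$ is not constant on $\mathcal K$, there is a list $R$ with mean $\bar s\in O_2$ and $\mu\bar s\ne\mu\sigma(z_1)$. By repeating $R$, we may assume that its mean stays in $O_2$ when up to two trees from $\{z_0,z_1\}$ are appended. Put $r=|R|$ and $a_i=\mu(\sigma(z_i)-\bar s)$. Then $a_0<a_1$ and $a_1\ne0$. For $j\le2$, the *gain* from appending $z_{i_1},\dots,z_{i_j}$ is
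$$\lambda\sigma(y\langle R,z_{i_1},\dots,z_{i_j}\rangle)-\lambda\sigma(y\langle R\rangle)=\frac{a_{i_1}+\dots+a_{i_j}}{r+j}.$$
Similarly, choose a list $S$ with mean in $O_1$, repeated so often that the mean stays in $O_1$ when any one of the finitely many trees $y\langle R,z_{i_1},\dots,z_{i_j}\rangle$ is appended.

### The reduction

We use the hardness of approximating vertex cover in graphs of bounded degree [1, 17]. There is a constant $\gamma>0$ for which it is NP-hard, given $k$ and a graph $H$ with $m\ge1$ edges, to distinguish the case that $H$ has a vertex cover of size at most $k$ from the case that it has none of size at most $k+\gamma m$.

For each vertex of $H$ take a switch in position $0$. For each edge $e$ take a copy of $y\langle R\rangle$ with root $u_e$, and make fragile the two pairs leading to $u_e$ from the switches of the ends of $e$. These pairs are initially non-edges if $a_1>0$, and edges if $a_1<0$. The target $v$ has feature $x$. Its neighbors are all the $u_e$ and the roots of $m$ copies of the list $S$. Set $\delta=1$ and $\Delta=m+k$.

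Call $e$ *served* if exactly one switch is a neighbor of $u_e$ and that switch is in position $1$. The gain at $u_e$ is then $a_1/(r+1)$. Since $\delta=1$, the only other possible gains are the following.

- If $a_1>0$, they are $0$ and $a_0/(r+1)$.
- If $a_1<0$, they are $a_0/(r+1)$ and $(a_i+a_{i'})/(r+2)$ for $i,i'\in\{0,1\}$.

All of these are smaller than $a_1/(r+1)$, by at least some constant $\theta>0$.

By convexity, the mean at $v$ always lies in $O_1$. Hence $g$ equals a constant $g^*$, independent of $H$, when all edges are served. When $j$ edges are not served,
$$g\le g^*-\frac{\theta j}{m(|S|+1)}.$$

A vertex cover of size at most $k$ serves all edges within the budget. Conversely, suppose all but $j$ edges are served. This takes $m-j$ conversions into the vertices $u_e$, so at most $k+j$ switches are moved. The corresponding vertices cover all served edges, so $H$ has a vertex cover of size at most $k+2j$. In the negative case $j>\gamma m/2$, and the maximum of $g$ is below $g^*-\theta\gamma/(2|S|+2)$. This constant gap proves Theorem 2.

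## 5 No dichotomy for sum aggregation

We use ETH in the following form: 3SAT with $M$ clauses cannot be decided in time $2^{o(M)}$ [9].

**Theorem 3.** *There is a GNN $\mathcal A$ with sum aggregation and two classes such that, on inputs of size $n$:*

1. *$\mathrm{Rob}(\mathcal A)$ can be decided in time $n^{O(\log^2 n)}$;*
2. *under ETH, it cannot be decided in time $n^{o(\log n)}$, even with one-hot features and no local budget.*

*Hence, under ETH, $\mathrm{Rob}(\mathcal A)$ is neither in P nor coNP-hard.*

The last sentence follows because coNP-hardness together with part 1 would give a quasi-polynomial algorithm for 3SAT.

The network has to avoid reductions like those above, which alter edges into the target or into its neighbors. A sum can detect any single such alteration, and we make each of them an immediate attack. What is left is a problem with about $\log n$ independent choices.

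### The network

Features have dimension six. The six unit vectors are called *labels*, and a vertex with any other feature is *unlabelled*. Vertices labelled $\mathsf{imp}$, $\mathsf{pos}$ or $\mathsf{neg}$ are *gates*. Vertices labelled $\mathsf{src}$ or $\mathsf{tgt}$ are *variables*. The sixth label is $\mathsf{pad}$.

A vertex is *balanced* if all its neighbors are labelled and exactly half of them are labelled $\mathsf{pad}$. A variable has value $0$ if it has no neighbors, is *undefined* if it has exactly one, and has value $1$ if it has at least two.

Fix a target $v$. A gate is *active* if it is a neighbor of $v$. A variable is *relevant* if it is a neighbor of an active gate.

**Definition 6 (Well-formed and solved graphs).** The pair $(G,v)$ is *well-formed* if $v$ is labelled $\mathsf{pad}$, and $v$ and all active gates are balanced. It is *solved* if it is well-formed and:

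1. no relevant variable is undefined;
2. no active $\mathsf{imp}$ gate has both a $\mathsf{src}$ neighbor of value $1$ and a $\mathsf{tgt}$ neighbor of value $0$;
3. among the active gates with no neighbor of value $1$, the numbers of $\mathsf{pos}$ gates and of $\mathsf{neg}$ gates differ.

**Lemma 5.** *There is a GNN $\mathcal A$ with sum aggregation that predicts class $1$ if $(G,v)$ is well-formed and not solved, and class $2$ otherwise.*

### Verifying class 2

Suppose $G$ has class $2$ at $v$. An attack is then a graph that is well-formed and not solved. We claim that if there is an attack, then there is one that alters the incoming edges of at most one variable, and does so only to make that variable undefined.

Let $G'$ be an attack, and obtain $G''$ from it by undoing all conversions into variables. Then $G''$ is in $\mathcal Q$, is well-formed, and has the same active gates, with the same neighbors. If each relevant variable has the same status ($0$, $1$ or undefined) in both graphs, then $G''$ is an attack.

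Otherwise take a relevant variable whose status differs, and redo the conversions into it one at a time. At some stage it has exactly one neighbor. The graph at that stage violates condition 1, and so is an attack. This proves the claim.

The algorithm tries each choice of at most one variable and makes it undefined as cheaply as possible, if the budgets allow. It deducts the cost from $\Delta$ and removes from $F$ all pairs entering variables. The status of every variable is now fixed, and we apply Lemma 1 with counting vectors:

- $\alpha(z)$ is a unit vector recording the label of $z$, or its absence, and the status of $z$ if it is a variable.
- $\beta(u,a)$ is a unit vector recording the label of $u$, or its absence, whether the counts $a$ make $u$ balanced, and which of these counts are nonzero.

The sum of the $\beta$ values, together with $X(v)$, determines the class. The vectors have fixed length and entries at most $|V|$, so this case takes polynomial time.

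### Verifying class 1

Now suppose $G$ is well-formed and not solved. We may assume $\Delta,\delta\ge1$. If some fragile pair enters $v$ or an active gate, then converting it destroys the balance there, and we have an attack.

Otherwise all graphs in $\mathcal Q$ are well-formed, with the same active gates and the same set $\Omega$ of relevant variables. An attack is then a solved graph. We describe it by the set $Y\subseteq\Omega$ of variables of value $1$.

For $q\in\Omega$ and $b\in\{0,1\}$, let $\kappa_q(b)$ be the least number of conversions that give $q$ the value $b$. Set $\kappa_q(b)=\Delta+1$ if this is impossible within the local budget. The cost of $Y$ is
$$\kappa(Y)=\sum_{q\in Y}\kappa_q(1)+\sum_{q\in\Omega\setminus Y}\kappa_q(0).$$
Condition 2 says that $Y$ is *closed* under a set of implications of the form "if $q\in Y$ then $q'\in Y$". Condition 3 says that $p(Y)\ne0$, where
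$$p(Y)=\sum_{j=1}^m w_j\,[\,Y\cap S_j=\emptyset\,].$$
Here $j$ ranges over the active $\mathsf{pos}$ and $\mathsf{neg}$ gates, $w_j=\pm1$ is the sign of the gate, and $S_j$ is the set of variables among its neighbors. The bracket is $1$ if its condition holds and $0$ otherwise.

The following lemma is the main step of the proof.

**Lemma 6.** *Suppose we are given a finite set $\Omega$, implications between its elements, nonnegative integer costs $\kappa_q(b)$, sets $S_1,\dots,S_m\subseteq\Omega$, integers $w_1,\dots,w_m$, and a bound $\Delta\in\mathbb N$, of total size $n$. In time $n^{O(\log(m+2)\log(\Delta+2))}$ one can decide whether some closed set $Y$ has $\kappa(Y)\le\Delta$ and $p(Y)\ne0$.*

Since $m\le|V|$ and $\Delta\le|V|^2$, part 1 of Theorem 3 follows.

### The lower bound

Take a 3CNF formula with $M$ clauses and $N$ propositional letters, each of which occurs in some clause. Let $k=\lceil\sqrt M\rceil$, and divide the clauses into $k$ groups of at most $k$ clauses. Let $B_i$ be the set of assignments to the letters of group $i$ that satisfy that group. We regard the sets $B_i$ as disjoint. Each has at most $2^{3k}$ elements.

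The graph has the following vertices.

- There is a $\mathsf{src}$ variable for each element of each $B_i$, and a $\mathsf{tgt}$ variable for each of the $2N$ literals. Each variable has no neighbors, and has two fragile non-edges from fresh $\mathsf{pad}$ vertices. No other pair is fragile.
- For each assignment in some $B_i$ and each literal that it makes true, there is an $\mathsf{imp}$ gate with these two variables as neighbors.
- For each $I\subseteq\{1,\dots,k\}$, there is a gate with neighbors $\bigcup_{i\in I}B_i$. It is labelled $\mathsf{pos}$ if $|I|$ is even, and $\mathsf{neg}$ otherwise.
- The target $v$ is labelled $\mathsf{pad}$ and has all gates as neighbors.

We balance $v$ and all gates with fresh $\mathsf{pad}$ neighbors, and set $\Delta=\delta=2(k+N)$. Then
$$p(Y)=\prod_{i=1}^k\big(1-[\,Y\cap B_i=\emptyset\,]\big).$$
As $p(\emptyset)=0$, the graph has class $1$. An attack exists exactly when some closed set of size at most $k+N$ meets every $B_i$.

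A satisfying assignment gives such a set, consisting of its $k$ restrictions and its $N$ true literals. Conversely, such a set contains at least $k$ partial assignments and at least one literal for each letter. It therefore contains exactly one literal for each letter, so the partial assignments agree and together satisfy the formula.

The graph has size $n=2^{O(\sqrt M)}$ and can be built in time $2^{O(\sqrt M)}$. An algorithm running in time $n^{o(\log n)}$ would thus decide 3SAT in time $2^{o(M)}$. This proves Theorem 3.

## 6 Additional related work

Besides the hardness results of [14], Sharma et al. [21] prove that optimizing their attack objective is NP-hard. Sandrock, Gärtner and Malhotra [20] study explanation problems for fixed graph classifiers, including the least change that alters a prediction. They construct networks for which these problems are hard, and give algorithms for bounded treewidth. These works exhibit hard cases, whereas Theorems 1 and 2 classify every network in their classes. The analyses in [2, 19] quantify over all input graphs, as Lemma 3 does. The relation between max aggregation and modal logic, which underlies Section 3, is surveyed in [11].

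Classifying a problem with one part fixed is familiar from constraint satisfaction [6, 22] and from the resilience of database queries [3]. Case 2 in Section 3 adapts the hardness of bipartite vertex cover with two budgets, due to Kuo and Fuchs [10]. Ladner [12] obtains intermediate problems from P ≠ NP by diagonalization. Theorem 3 needs the stronger assumption ETH, and its problem is explicit.

Lemma 6 builds on the partial enumeration method for constrained submodular minimization of Goemans and Ramakrishnan [7] and of Nägele, Sudakov and Zenklusen [16]; see also [15]. Those algorithms guess a constant number of elements and return one minimizer. Ours also guesses whole monomials, tracks the unused budget, and returns a union of minimizers. Brakensiek, Gopi and Guruswami [5] relate the complexity of constraint problems with one global modular constraint to the sparsity of polynomials. The fact about sparse polynomials in Claim 1 of the appendix is standard in polynomial identity testing.

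## 7 Conclusion

For max aggregation, assuming P ≠ NP, 2-locality is the only property of a network that yields polynomial-time verification on all inputs, and it can be recognized from the weights. For mean aggregation the same property determines whether the margin can be bounded with arbitrary precision in polynomial time. Sum aggregation behaves differently: under ETH, some networks require superpolynomial time and yet are too easy to encode satisfiability.

Our results concern node classification on directed graphs with arbitrary fragile sets, and both dichotomies use local budgets. We have not classified max networks without local budgets, or when only one fixed class is to be protected. We also do not know whether the exact decision problem for mean aggregation has a dichotomy, or whether polynomial-time verifiability of a sum network is decidable.

## A Missing proofs

### A.1 Proof of Lemma 1

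A graph in $\mathcal Q$ is a choice of a neighbor set for each vertex, consistent with $F$ and $\delta$. These choices interact only through their total cost.

For each $u\ne v$ we compute the set $P_u$ of pairs $(a,j)$ such that some allowed neighbor set of $u$ has $\alpha$-sum $a$ and needs $j\le\delta$ conversions. We do this by scanning the possible neighbors one at a time and keeping all pairs reached so far. There are at most $K(\delta+1)$ of them.

Next we scan the vertices $u\ne v$ and keep the set of reachable tuples $(a,b,j,j')$. Here $a$ and $b$ are the $\alpha$-sum and the $\beta$-sum of the neighbors of $v$ chosen so far, $j\le\delta$ counts conversions into $v$, and $j'\le\Delta$ counts all conversions. At $u$ we choose an element of $P_u$ and decide, subject to $F$, whether $u$ is a neighbor of $v$.

Finally we decide on the loop $(v,v)$, again subject to $F$ and the budgets. If it is present we add $\beta(v,a+\alpha(v))$ to $b$. The resulting values $b$ form the required set. At every stage there are at most $K^2(\delta+1)(\Delta+1)$ tuples. ∎

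### A.2 Proof of Lemma 2

Write $f$ for the prediction, and take $T=x\langle T_1,\dots,T_q\rangle$ with $f(T)\ne f(T|_2)$. Repeated subtrees do not affect states, so we use sets of trees in place of lists.

Let $Z$ be the finite set of trees that can be obtained from a subtree rooted at depth two of $T$ by removing non-root leaves zero or more times. For $R\subseteq Z$, the *profile* of $y\langle R\rangle$ is the pair consisting of $y$ and the set of root features of $R$. Let $\Pi$ be the set of profiles of $T_1,\dots,T_q$. Let $\mathcal U$ be the finite set of trees $y\langle R\rangle$ with $R\subseteq Z$ and profile in $\Pi$.

*Choice of $S$.* Call $S\subseteq\mathcal U$ *complete* if every profile in $\Pi$ occurs in $S$. Each of $T$ and $T|_2$ has the same state as $x\langle S\rangle$ for some complete $S$. So $f(x\langle S\rangle)$ is not constant on complete sets.

Let $c=f(x\langle\mathcal U\rangle)$, and let $S$ be a maximal complete set with $f(x\langle S\rangle)\ne c$. This gives property 2. Supersets of complete sets are complete, so
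$$f(x\langle S,u\rangle)=c\quad\text{for all }u\in\mathcal U\setminus S.\tag{2}$$

*Choice of $R$.* Since $S$ is complete and $S\ne\mathcal U$, some profile $(y,P)\in\Pi$ occurs both in $S$ and in $\mathcal U\setminus S$. Let $Z_P$ be the set of trees in $Z$ with root feature in $P$. Among the sets $R\subseteq Z_P$ whose root features are exactly $P$, choose a maximal one such that exactly one of $y\langle R\rangle$ and $y\langle Z_P\rangle$ is in $S$. By maximality,
$$\text{for all }z\in Z_P\setminus R,\text{ exactly one of }y\langle R\rangle\text{ and }y\langle R,z\rangle\text{ is in }S.\tag{3}$$

*Choice of the switch.* We have $R\ne Z_P$, and $R$ has every root feature in $P$. Hence there are trees $z\in R$ and $z'\in Z_P\setminus R$ with the same root feature. Removing leaves one at a time leads from each of them, within $Z_P$, to the same one-vertex tree. So $z$ and $z'$ are joined by a sequence in $Z_P$ whose consecutive members differ by one leaf. Some consecutive pair consists of a tree $z_0\in R$ and a tree $z_1\notin R$.

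This gives property 1. Both $u_0$ and $u_1$ lie in $\mathcal U$, so property 3 follows from (3) and (2). ∎

### A.3 Proof of Lemma 3

Suppose $T$ has depth at most $\max(L,2)$ and the predictions on $T$ and $T|_2$ differ. At each vertex with neighbors, and for each of the $D$ entries of the state, mark one neighbor that attains the maximum in $T$. At vertices of depth less than two, do the same for the states in $T|_2$. Delete every unmarked non-root vertex together with its subtree.

By (1) and induction from the leaves, each remaining vertex keeps its state, both in the whole tree and in the truncation. So if there is a witness, there is one in which every vertex has at most $2D$ neighbors.

There are finitely many shapes of such trees. For each shape, the existence of features that make the two predictions differ is an existential sentence of linear arithmetic over $\mathbb Q$, and is therefore decidable. ∎

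### A.4 Proof of Lemma 4

Cover $\mathbb R^D$ by finitely many closed polyhedra on each of which $\Psi$ is affine. Call a polyhedron $P$ *thick* if $P\cap\mathcal K$ has nonempty interior in the affine hull of $\mathcal K$. If $P$ is not thick, the convex set $P\cap\mathcal K$ lies in a hyperplane of that hull. So the thick polyhedra cover a dense subset of $\mathcal K$. Their union is closed, and therefore they cover $\mathcal K$.

The segment between the two means lies in $\mathcal K$, and $\Psi$ is not constant on it. Hence for some thick $P$, the linear part $\mu$ of $\Psi$ on $P$ is nonzero on the direction $\sum_i(\sigma(T_i)-\sigma(T'_i))$ of the segment. It is then nonzero on one of the summands. Take $O$ to be the interior of $P\cap\mathcal K$. ∎

### A.5 Proof of Lemma 5

For a real function $h$ on vertices, write $(\Sigma h)(u)=\sum_{z\in N_G(u)}h(z)$. Consider expressions built from input entries and constants by rational linear combinations, ReLU and $\Sigma$. Each is an affine function of some layer of a GNN with sum aggregation: use one layer per operation, and carry each earlier value $t$ along as the pair $\mathrm{ReLU}(t),\mathrm{ReLU}(-t)$. These operations also express $\min$, $\max$, absolute value, and $\mathrm{clip}(t)=\min(1,\max(0,t))$.

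Let $e_\ell$ be the unit vector of label $\ell$, and let $\chi_\ell=\mathrm{clip}(X[\ell])$. Define
$$\begin{aligned}
\mathit{gate}&=\chi_{\mathsf{imp}}+\chi_{\mathsf{pos}}+\chi_{\mathsf{neg}},\qquad \mathit{var}=\chi_{\mathsf{src}}+\chi_{\mathsf{tgt}},\\
\mathit{unb}&=\Sigma\big(\min\nolimits_\ell\|X-e_\ell\|_1\big)+\big|\Sigma(2\chi_{\mathsf{pad}}-1)\big|,\\
W&=\|X-e_{\mathsf{pad}}\|_1+\mathit{unb}+\Sigma\min(\mathit{gate},\mathit{unb}).
\end{aligned}$$
These functions are nonnegative. The function $\mathit{unb}$ vanishes exactly at balanced vertices, and $W(v)=0$ exactly when $(G,v)$ is well-formed. Next define
$$\begin{aligned}
\mathit{one}&=\mathrm{clip}((\Sigma1)-1),\qquad \mathit{und}=\mathrm{clip}(\Sigma1)-\mathit{one},\\
\mathit{nor}&=1-\mathrm{clip}\big(\Sigma\min(\mathit{var},\mathit{one})\big),\\
U&=\Sigma\min\big(\mathit{gate},\Sigma\min(\mathit{var},\mathit{und})\big)\\
&\quad+\Sigma\min\big(\chi_{\mathsf{imp}},\ \Sigma\min(\chi_{\mathsf{src}},\mathit{one}),\ \Sigma\min(\chi_{\mathsf{tgt}},1-\mathit{one})\big),\\
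P&=\Sigma\big(\min(\chi_{\mathsf{pos}},\mathit{nor})-\min(\chi_{\mathsf{neg}},\mathit{nor})\big).
\end{aligned}$$
Suppose $(G,v)$ is well-formed. Then $U(v)$ is a nonnegative integer that vanishes exactly when conditions 1 and 2 of Definition 6 both hold. The integer $P(v)$ is the difference of the two numbers in condition 3.

It follows that
$$f=W+\mathrm{ReLU}\big(\mathrm{clip}(|P|)-U\big)$$
is always nonnegative, and is zero exactly when $(G,v)$ is well-formed and not solved. Let the last layer output $(0,f)$. ∎

On one-hot features $f$ is an integer. There the output $(\tfrac12,f)$ gives the same classifier with no ties.

### A.6 Proof of Lemma 6

Assume $m\ge1$, since otherwise $p$ is zero. Call $Y$ a *solution* if it is closed, $\kappa(Y)\le\Delta$ and $p(Y)\ne0$. Unions and intersections of closed sets are closed, and
$$\kappa(Y\cup Y')=\kappa(Y)+\kappa(Y')-\kappa(Y\cap Y').\tag{4}$$

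We will use the following observation twice. Fix sets $B$ and $(K_i)_{i\in J}$, and encode $I\subseteq J$ by the Boolean variables $\zeta_i=[\,i\notin I\,]$. Then
$$p\Big(B\cup\bigcup_{i\in I}K_i\Big)=\sum_{j\,:\,B\cap S_j=\emptyset}w_j\prod_{i\,:\,K_i\cap S_j\ne\emptyset}\zeta_i.\tag{5}$$
The right side is a multilinear polynomial with at most $m$ monomials. A multilinear polynomial is determined by its values on Boolean points.

**Claim 1.** *If the value in (5) is nonzero for some $I$, then it is nonzero for some $I$ with $|I|\le\log_2m$.*

*Proof.* Take an inclusion-minimal $I$ with nonzero value, and apply (5) with $J=I$. The polynomial is nonzero only at $\zeta=0$, so it is a nonzero multiple of $\prod_{i\in I}(1-\zeta_i)$. This product has $2^{|I|}$ monomials. Hence $2^{|I|}\le m$. ∎

A *restriction* is a set $\rho$ of conditions, each of the form "$q\in Y$" or "$Y\cap S_j=\emptyset$". The family $\mathcal L_\rho$ of closed sets satisfying $\rho$ is preserved by unions and intersections. By a minimum cut computation [18], one can test in polynomial time whether $\mathcal L_\rho$ is empty and otherwise find a member of least cost. Let $Y_\rho$ be the member found.

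Suppose that a solution exists, and fix an inclusion-maximal solution $Y^*$. Call $\rho$ *faithful* if $Y^*\in\mathcal L_\rho$ and $Y_\rho\subseteq Y^*$.

**Claim 2.** *Every restriction $\rho$ satisfied by $Y^*$ can be made faithful by adding at most one condition.*

*Proof.* Let $J=\{j:Y^*\cap S_j=\emptyset\}$. This set is nonempty because $p(Y^*)\ne0$. For $j\in J$, let $\rho_j$ be $\rho$ together with "$Y\cap S_j=\emptyset$", and put $K_j=Y_{\rho_j}$. We must show that some $K_j$ is contained in $Y^*$. Suppose that none is.

Let $Z\supseteq Y^*$ be closed. Then $Z\cap K_j\in\mathcal L_{\rho_j}$: the required elements lie in both $Y^*$ and $K_j$, and the forbidden ones lie outside $K_j$. So $\kappa(Z\cap K_j)\ge\kappa(K_j)$, and (4) gives $\kappa(Z\cup K_j)\le\kappa(Z)$.

By induction, for each nonempty $I\subseteq J$ the set $Y^*\cup\bigcup_{j\in I}K_j$ is closed and has cost at most $\Delta$. It properly contains $Y^*$, so by maximality $p$ vanishes on it.

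The polynomial (5) with $B=Y^*$ is therefore $p(Y^*)\prod_{j\in J}\zeta_j$. But its terms are indexed by $j\in J$, and the term with index $j$ omits $\zeta_j$, because $K_j\cap S_j=\emptyset$. No term can supply the monomial $\prod_{j\in J}\zeta_j$, a contradiction. ∎

The *slack* of a faithful restriction is the integer $s(\rho)=\Delta-\kappa(Y_\rho)$. It lies between $0$ and $\Delta$. Put
$$t=\max(1,\lfloor\log_2m\rfloor),\qquad r=\lceil t\ln(\Delta+1)\rceil.$$

By Claim 2 there is a faithful restriction with at most one condition. Moreover, for each faithful $\rho$ and each $q\in Y^*$, there is a faithful $\rho^q\supseteq\rho$ that contains "$q\in Y$" and has at most two more conditions than $\rho$.

Starting from the first restriction, replace $\rho$ by $\rho^q$ as long as some $q\in Y^*$ satisfies
$$\kappa(Y_{\rho^q})-\kappa(Y_\rho)>s(\rho)/t.$$
Each replacement multiplies the slack by at most $1-1/t$. After $r$ replacements the slack would be less than $1$, hence $0$, and at slack $0$ no replacement is possible. So we reach a faithful $\rho$ with at most $2r+1$ conditions such that
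$$\kappa(Y_{\rho^q})-\kappa(Y_\rho)\le s(\rho)/t\quad\text{for all }q\in Y^*.$$

For any $Z\in\mathcal L_\rho$ we have $Z\cap Y_{\rho^q}\in\mathcal L_\rho$, so this intersection costs at least $\kappa(Y_\rho)$. By (4),
$$\kappa(Z\cup Y_{\rho^q})\le\kappa(Z)+s(\rho)/t.$$
For $I\subseteq Y^*$ put $Y_I=Y_\rho\cup\bigcup_{q\in I}Y_{\rho^q}$. This set is closed, and if $|I|\le t$ it costs at most $\kappa(Y_\rho)+s(\rho)=\Delta$.

All these restrictions are faithful and $q\in Y_{\rho^q}$. So taking $I=Y^*$ gives $Y_I=Y^*$, on which $p$ is nonzero. By Claim 1, $p(Y_I)\ne0$ for some $I$ with $|I|\le t$. That set $Y_I$ is a solution.

The algorithm enumerates every restriction $\rho$ with at most $2r+1$ conditions, together with every list of at most $t$ extensions of $\rho$ by at most two conditions each. It discards a choice if one of the families is empty. Otherwise it forms the union of the corresponding least-cost sets, and accepts if this union is a solution.

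The algorithm accepts only when a solution exists, and by the argument above it finds one whenever one exists. It makes at most $(|\Omega|+m+1)^{2r+2t+1}$ choices, each handled in polynomial time. This gives the stated bound. ∎
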